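# Exact Limited-Memory Trust-Region Steps With Bounds and Low-Dimensional Linear Equality Constraints in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the L-BFGS trust-region subproblem with $n$ variables, memory $l$, $m$ linear equality constraints, bounds, and an $\ell_\infty$ trust region. For each fixed $\alpha>0$, a randomized method solves it exactly in an expected $O\big((n^{1+\alpha}+e^{c\sqrt{k\log k}})\log^2(2\kappa)\big)$ real arithmetic operations, square roots included. Here $k=m+4l$, the constant $c$ depends only on $\alpha$, and $\kappa\ge1$ bounds the ratio of the L-BFGS scaling parameter to the smallest eigenvalue. The bound does not depend on the values of the constraint matrix, gradient, bounds or radius. If the Hessian is a nonnegative diagonal matrix plus a positive semidefinite matrix of low rank, it contains no condition number at all. The method is a reduction to convex quadratic programs of size polynomial in $k$, which are the only source of the subexponential term.

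**Keywords** Linear Equality Constraints · Bound Constraints · L-BFGS · Trust-Region Subproblem · Quadratic Programming · Arithmetic Complexity

## 1 Introduction

Consider the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ F(x)\quad\text{subject to}\quad Ax=b,\quad \underline x\le x\le\overline x, \tag{1}$$

where $A\in\mathbb R^{m\times n}$, $m\ll n$, and bounds may be infinite. When there are no bounds, Brust, Marcia and Petra [6] compute L-BFGS trust-region steps at a cost that is linear in $n$ and polynomial in $m$ and the memory $l$. With bounds, a step must also identify one of exponentially many active sets. We ask how much this adds to the cost of an exact step.

### 1.1 Existing methods

The sequel [7] to [6] treats large sparse $A$ and leaves bounds to barrier or interior methods. L-BFGS-B [9] handles bounds when $m=0$, but minimizes its model only approximately. In [2], proximal steps in a diagonal-plus-low-rank metric are reduced to a small nonlinear system.

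Exact methods whose cost is independent of the data are known for separable objectives. Brucker [5] solves the case $m=1$ in $O(n)$ operations. The closest work to ours is that of Megiddo and Tamir [22], who obtain $O(n)$ for every fixed $m$. They use multidimensional search, whose constant is at least exponential in $m$. The same dependence appears for block-structured linear programs [13].

Random sampling gives subexponential bounds for problems that are determined by a few of their constraints [11, 16, 17, 21]. It does not apply directly here, because every variable with a quadratic term can influence the solution. Linear programming has recently become strongly polynomial (see [25] and its references), but those results concern linear objectives. For separable quadratic objectives, Cui, Li and Miao [14] obtain a count that is polynomial in the dimensions and the encoding length of $A$.

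### 1.2 Paper contribution

We solve

$$\text{minimize}\ \ g^Tx+\tfrac12x^T(D-UU^T+WW^T)x\quad\text{subject to}\quad Ax=b,\quad\underline x\le x\le\overline x. \tag{2}$$

We assume that (2) has a solution, that $D\succeq0$ is diagonal, and that $UU^T\preceq(1-1/\kappa)D$ for a known $\kappa\ge1$. Let $k\ge2$ bound the number of rows of $A$ plus the numbers of columns of $U$ and $W$.

Theorem 1 shows that (2) costs at most $n^{1+\alpha}k^{O(1)}\log^2(2\kappa)$ times as much as a convex quadratic program of size polynomial in $k$. Known algorithms for these small programs then give the bound in the abstract. To our knowledge, no earlier bound that is independent of $A$ is both almost linear in $n$ and subexponential in $k$, even for Euclidean projection onto the feasible set of (1).

Costs are expected numbers of real arithmetic operations, square roots, comparisons and random choices. The output is always exact. We do not bound the bit lengths of intermediate numbers, and we report no implementation.

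The main difficulty is the following. An approximate solution shows which of the largest variables are off their bounds, as in the methods of Tardos [26] and Végh [27]. But the variables may live on $n$ different scales, and finding them one scale at a time takes $n$ passes over the data. We therefore predict the next variables to be found, and treat those recursively. The prediction comes from a Gaussian elimination in which only variables already known to be off their bounds serve as pivots. Each wrong prediction advances this elimination for many variables at once, so there are few wrong predictions.

### 1.3 Outline

Section 2 gives a standard form and three tools. Section 3, which is preparatory, treats variables that enter the objective linearly. Section 4 treats the quadratic terms and states the algorithm. Section 5 bounds its cost, and Section 6 applies it to (1).

## 2 Background

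### 2.1 Limited-memory trust-region subproblems

The L-BFGS matrix has the compact representation $B=\gamma I+\Psi\Xi\Psi^T\succ0$, where $\gamma>0$ and $\Psi$ has $2l$ columns [10]. At a feasible point $x$ of (1) with gradient $g$, the step solves

$$\text{minimize}\ \ Q(s)=g^Ts+\tfrac12s^TBs\quad\text{subject to}\quad As=0,\quad \underline x\le x+s\le\overline x,\quad\|s\|_\infty\le\Delta. \tag{3}$$

As in [6, 8], we split the space along the range of $\Psi$. Let $P$ be an orthonormal basis of this range, and set $\kappa=\max\{1,\gamma\operatorname{tr}((P^TBP)^{-1})\}$. Factor $P^TBP-(\gamma/\kappa)I=LL^T$. Then

$$B=\gamma I-\gamma(1-1/\kappa)PP^T+(PL)(PL)^T. \tag{4}$$

So (3) has the form (2), with $k=m+4l$ and $\kappa\le\max\{1,2l\gamma/\lambda_{\min}(B)\}$.

### 2.2 Standard form

In (2), scale each variable with $D_{ii}>0$ by $\sqrt{D_{ii}}$. Add new variables for $W^Tx$, together with the equations that define them. This gives an *instance*

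$$\text{minimize}\ \ f(x)=c^Tx+\tfrac12\|x_C\|^2-\tfrac12\|V^Tx_C\|^2\quad\text{subject to}\quad Ax=b,\quad x_i\in I_i, \tag{5}$$

where $\|V\|^2\le1-1/\kappa$. Unmarked norms are Euclidean. From now on $A$ has $m$ rows and columns $a_i$, and $V$ has $p$ columns and rows $V_i$. The number $d$ bounds $m+p+1$, and $n\ge2$ bounds the number of variables. The symbol $\tilde O$ hides a factor $(d\log n)^{O(1)}$.

Variables in $C$ are *curved*, and the others are *flat*. We remove fixed variables and write each flat variable without bounds as a difference of two nonnegative ones. After shifts and sign changes, each $I_i$ is $[-w_i,w_i]$ (*two-sided*), $[0,\infty)$ (*one-sided*), or $\mathbb R$ (*free*). A flat one-sided variable is a *ray*. A variable that is neither free nor a ray is *pending*.

The free variables can be *compressed* to at most $d$ at cost $\tilde O(n)$. Indeed, after an orthogonal change of these variables, at most $d$ of them have $(a_i,V_i,c_i)\ne0$, and the others vanish at a solution.

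An instance is *bounded* if $f$ is bounded below on its feasible set, which may be empty. A feasible bounded instance is *solvable*: it has a solution $x^*$ [15]. Every feasible $x$ then satisfies

$$f(x)-f(x^*)\ge\|x_C-x_C^*\|^2/(2\kappa), \tag{6}$$

so $x_C^*$ is unique.

Deleting a bound that no solution attains leaves the solution set unchanged. Otherwise some point violating only this bound would have value at most $f(x^*)$, and the segment joining it to $x^*$ would contain a solution on the bound.

### 2.3 Three tools

Let $S(r)\ge1$ be a nondecreasing bound on the cost of solving a solvable *small problem* $\min\{\varphi(Mx):x\ge0\}$. Here $M$ has at most $r$ rows and $r^3$ columns, and $\varphi$ is a convex quadratic on an affine subspace and $+\infty$ elsewhere. We write $S$ for $S(O(d))$.

We use two results on LP-type problems with $N$ elements and combinatorial dimension $r$. Such a problem reduces to an expected $O(r\log N)$ problems with $O(r^2)$ elements, with one scan of the elements for each [11]. It can also be solved with an expected $O(rN)+e^{O(\sqrt{r\log r})}$ violation tests and basis improvements [16, 17].

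**Lemma 1** *(a) One may take $S(r)=e^{O(\sqrt{r\log r})}$ for $r\ge2$.*

*(b) A solvable system of $n$ linear inequalities in $O(d)$ unknowns, or of $O(d)$ linear equations in $n$ nonnegative unknowns, can be solved at cost $\tilde O(n+S)$.*

*Proof* (a) If $\varphi$ is finite and strictly convex, the problem is a projection onto a finitely generated cone. This is LP-type of dimension at most $r$. A basis is improved by the minor cycles of Wolfe's method [28], which take at most $r+1$ linear solves and ratio tests.

In general, let $\varphi$ agree on its domain $\mathcal L$ with a finite convex quadratic $\varphi_0$. Apply the preceding case to
$$\varphi_\epsilon(z)=\varphi_0(z)+\epsilon\|z\|^2+\operatorname{dist}(z,\mathcal L)^2/\epsilon,$$
with $\epsilon$ a positive infinitesimal. Each primitive operation involves rational functions of $\epsilon$ of degree polynomial in $r$. The result is a vector $x(\epsilon)$, supported on independent columns, that is optimal for all small $\epsilon>0$.

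Let $z^*$ be optimal for $\varphi$. A Lagrange multiplier gives $\varphi_0(z)\ge\varphi(z^*)-K\operatorname{dist}(z,\mathcal L)$ on the cone, for some $K$. For $z=Mx(\epsilon)$, the inequality $\varphi_\epsilon(z)\le\varphi_\epsilon(z^*)$ then yields $\|z\|^2\le\|z^*\|^2+K^2/4$ and $\operatorname{dist}(z,\mathcal L)=O(\epsilon)$. So the rational function $x(\epsilon)$ is bounded, and its limit at $0$ is a solution.

(b) A system of equations is solved by projecting its right-hand side onto the cone of its columns. For inequalities $a_i^T\lambda\le b_i$, project $(0,-1)$ onto the cone of the vectors $(a_i,b_i)$. The residual is $(\lambda',-\tau)$ with $\tau>0$, and $\lambda'/\tau$ is a solution [20]. Both projections reduce to small problems by [11]. □

The second tool is the volume bound for the ellipsoid method [18].

**Lemma 2** *Let $\mathcal B$ be a ball of radius $\rho$ in dimension at most $d$, and let $0<r\le\rho$. One can choose $O(d^2\log(2\rho/r))$ points $y_j\in\mathcal B$, receiving after each an arbitrary reply $\pi_j\ne0$, so that*
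$$\{y\in\mathcal B:\ \pi_j^T(y-y_j)\ge0\text{ for all }j\}$$
*contains no ball of radius $r$. The work is $O(d^2)$ times the bound on the number of points.*

We say that the points of this set *survive*.

The third tool is a version of coreset peeling [1]. Put $\Gamma=2^{d\lceil\log_2n\rceil}$.

**Lemma 3** *Given at most $n$ vectors $v_i\in\mathbb R^d$ and an integer $t\ge1$, one can find at cost $\tilde O(n)$ disjoint index sets $L_1,\dots,L_t$, called layers, each of size at most $d$, such that*
$$|\xi^Tv_i|\le\Gamma\max_{a\in L_j}|\xi^Tv_a|$$
*for all $\xi$, all $j$, and all $i$ outside the layers. An empty maximum is $0$.*

*Proof* From a family of vectors, select one whose last coordinate is largest in absolute value. Use it to eliminate that coordinate from the others, and continue with the preceding coordinate. Skip coordinates that vanish throughout. All multipliers have absolute value at most $1$. So every vector of the family is a combination of the at most $d$ selected ones, with coefficients of $\ell_1$-norm at most $2^d$.

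Place the vectors at the leaves of a balanced binary tree. At each node, select in this way from the selections of its children. The selection at the root is $L_1$. Delete it from the leaves, update the affected nodes, and repeat. Each deletion costs $O(d^3\log n)$. □

## 3 Subproblem Solution with Flat Variables

### 3.1 Certificates

For a flat variable put $v_i=(a_i,c_i)$. Let $z(x)=\sum_{i\notin C}x_iv_i$, and let $Z$ be the range of $z(x)$ subject to the bounds. Write $h_Z(\xi)=\sup_{z\in Z}\xi^Tz$.

Let $\phi(z)$ be the least value of $f$ when the flat variables contribute $z$ to $(Ax,c^Tx)$ and the curved variables are optimized subject to the constraints. The instance is then $\min_Z\phi$.

A *certificate* is a pair $(\xi,\tau)$ with $\tau\in\{0,1\}$ and $h_Z(\xi)<\infty$ that satisfies, whenever $\phi(z)<\infty$,

$$h_Z(\xi)-\xi^Tz\le\phi(z)-\min\nolimits_Z\phi\quad\text{if }\tau=1,\qquad h_Z(\xi)-\xi^Tz<0\quad\text{if }\tau=0. \tag{7}$$

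The case $\tau=1$ is used for solvable instances, and $\tau=0$ for infeasible ones. To *certify* a bounded instance is to find a certificate and, if there is one, a solution.

This is done as follows. First solve the *feasibility program* $\min\|Ax-b\|_1$ over the bounds, and compute its multiplier $\lambda$ by Lemma 1(b).

- If its value is positive, then $\sup\lambda^TAx<\lambda^Tb$ over the bounds. Take $\xi=(\lambda,0)$ and $\tau=0$.
- Otherwise solve the instance and compute its own multiplier $\lambda$ in the same way. The solution minimizes $f(x)-\lambda^T(Ax-b)$ over the bounds, which gives (7) with $\xi=(\lambda,-1)$ and $\tau=1$.

### 3.2 Sampling the rays

The next lemma is Clarkson's reweighting argument [11], arranged to allow degeneracy.

**Lemma 4** *There is $N_0=O(d^2\log(d+1))$ with the following property. A solvable instance can be solved by certifying an expected $O(d\log n)$ instances, each obtained by fixing all but at most $N_0$ rays at zero. The additional cost is $\tilde O(n)$.*

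*Proof* Give each ray weight $1$. In each round, sample $N_0$ rays according to their weights, and certify the instance restricted to the sample. Call a ray *violated* if $\xi^Tv_i>0$. No sampled ray is violated.

Homogeneous halfspaces have VC dimension at most $d$. By the $\epsilon$-net theorem [4], for suitable $N_0$ the violated rays carry at most a fraction $1/(3d)$ of the weight with probability at least $1/2$. In that case, call the round successful and double their weights.

By Carathéodory's theorem, some solution $x^*$ uses at most $d$ rays. If a round does not find an optimal point, (7) shows that $\xi^Tz(x^*)$ exceeds the support function of the restricted set. One of those $d$ rays is therefore violated. After $K$ successful rounds without an optimal point, comparing weights gives $2^{K/d}\le ne^{K/(3d)}$, so $K\le3d\ln n$. We stop after $\lfloor3d\ln n\rfloor+1$ successful rounds and return the best point found. □

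### 3.3 Aggregating two-sided variables

For a vector $\xi$, a set $T$ of flat two-sided variables, and a point $x$ within the bounds, define
$$h_T(\xi)=\sum_{i\in T}w_i|\xi^Tv_i|,\qquad G_\xi(x)=\sum_{i\text{ flat, two-sided}}\big(w_i|\xi^Tv_i|-x_i\,\xi^Tv_i\big).$$
Each term of $G_\xi$ is nonnegative. Also $G_\xi(x)\le h_Z(\xi)-\xi^Tz(x)$.

The next proof combines the passage from optimization to membership [18] with accuracy certificates in the spirit of [23].

**Lemma 5** *Let the instance be solvable, and let $\beta=1/(8n\Gamma)$. One can find $\tau\in\{0,1\}$, a vector $\xi$ and, if $\tau=1$, a feasible point $\hat x$ such that, with $\eta=\beta h_T(\xi)$, every feasible $x$ satisfies*

$$G_\xi(x)\le\eta+f(x)-f(\hat x)\quad\text{if }\tau=1,\qquad G_\xi(x)<\eta\quad\text{if }\tau=0. \tag{8}$$

*This requires certifying $\tilde O(1)$ bounded instances in which $T$ is replaced by at most $d$ flat two-sided variables. The additional cost is $\tilde O(n+S)$.*

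*Proof* If $v_i=0$ for all $i\in T$, one certificate suffices. Otherwise factor the matrix with columns $w_iv_i$, $i\in T$, as $EY$, where $E$ has full column rank $e\le d$ and $YY^T=I$. Put $h(\pi)=\|Y^T\pi\|_1$. Then
$$\|\pi\|\le h(\pi)\le\sqrt n\|\pi\|,\qquad h_T(\xi)=h(E^T\xi).$$

*Step 1.* Given $y\in\mathbb R^e$, we find either

- (i) a vector $\pi$ with $\pi^Ty>(1-\beta/2)h(\pi)$, or
- (ii) a vector $u$ with $Yu=y$ and $\|u\|_\infty\le1-\beta/4$.

If $\|y\|>\sqrt n$, take $\pi=y$. Otherwise apply Lemma 2 to the unit ball with $r=\beta/(16\sqrt{nd})$. At a point $\pi_j$ that fails (i), let $u_j$ be a vector of signs of $Y^T\pi_j$, and reply with $q_j=y-(1-\beta/2)Yu_j$. If $q_j=0$, then (ii) holds. Note that $q_j^T\pi_j\le0$ and $\|q_j\|\le2\sqrt n$.

Suppose the procedure ends without either outcome. Let $\bar q$ be the point of least norm in the convex hull of the $q_j$. If $\|\bar q\|>\beta/(4\sqrt d)$, then every $\pi$ within distance $r$ of $\bar q/(2\|\bar q\|)$ satisfies
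$$q_j^T\pi\ge\|\bar q\|/2-2\sqrt n\,r\ge0$$
and survives. This contradicts Lemma 2. Hence Lemma 1(b) finds a convex combination $q=\sum\mu_jq_j$ with $\|q\|_\infty\le\beta/(4\sqrt d)$. The vector $u=(1-\beta/2)\sum\mu_ju_j+Y^Tq$ satisfies (ii).

*Step 2.* Apply Lemma 2 to the ball of radius $2\sqrt{nd}$ about the origin, with $r=\beta/(4\sqrt d)$. At each point $y_j$, run Step 1. In case (i), call the separating vector $\pi_j$ and reply with $-\pi_j$.

In case (ii), each $y$ in the cube $y_j+r[-1,1]^e$ equals $Y(u+Y^T(y-y_j))$, and the vector in parentheses has entries in $[-1,1]$. Let $Z'$ be the contribution of the flat variables outside $T$. Then
$$Z_j=Z'+E\big(y_j+r[-1,1]^e\big)\subseteq Z,$$
and we have explicit preimages. Certify the instance $\min_{Z_j}\phi$, obtaining $(\xi_j,\tau_j)$, and put $\pi_j=E^T\xi_j$. Thus
$$h_{Z_j}(\xi_j)=h_{Z'}(\xi_j)+b_j,\qquad b_j=\pi_j^Ty_j+r\|\pi_j\|_1.$$
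If $\pi_j=0$, then $h_{Z_j}(\xi_j)=h_Z(\xi_j)$. Feasibility then forces $\tau_j=1$, and (7) gives (8). Otherwise reply with $\pi_j$.

*Step 3.* Suppose that Step 2 runs to its end. Consider the following inequalities in $y$:

- $\pi^Ty\le(1-\beta)h(\pi)$, for each separating vector $\pi$ from case (i) and each signed coordinate vector $\pi$;
- $\pi_j^Ty\ge b_j$, for each $j$ in case (ii).

Any solution has norm at most $\sqrt{nd}$. The ball of radius $r$ about it survives, because $r\|\pi\|\le\beta h(\pi)/2$ and $\|\pi\|\le\|\pi\|_1$. So there is no solution.

By Farkas' lemma, Lemma 1(b) and the sublinearity of $h$, we obtain $\mu_j\ge0$, indexed by case (ii), with
$$(1-\beta)\,h\Big(\sum\mu_j\pi_j\Big)<\sum\mu_jb_j.$$
Scale $\mu$ so that $\tau=\sum\mu_j\tau_j$ is $0$ or $1$, and put $\xi=\sum\mu_j\xi_j$. Then
$$\sum\mu_jh_{Z_j}(\xi_j)>h_{Z'}(\xi)+(1-\beta)h_T(\xi)=h_Z(\xi)-\eta.$$
If $\tau=1$, let $\hat x$ be the best solution found in Step 2. Sum the inequalities (7) at $z=z(x)$ with weights $\mu_j$, and use $\phi(z(x))\le f(x)$. This gives (8). □

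## 4 Subproblem Solution with Curved Variables

### 4.1 Refining an approximate solution

Once the curved part of the solution is known to some accuracy, linear programs can improve that accuracy. We use piecewise linear approximation, as in [19].

**Lemma 6** *Let the instance be solvable. Suppose that $\|\hat x_C-x^*_C\|\le\rho$ and $0<\epsilon\le\rho$. One can find $\tilde x_C$ with $\|\tilde x_C-x_C^*\|\le\epsilon$ by solving $O(d^2\log^2(2\kappa\rho/\epsilon))$ solvable instances with $m$ rows, $O(n\log n)$ variables and no curved variables. The additional cost is $\tilde O(n)$ per instance.*

*Proof* Let $\chi(u)$ be the least value of $c^Tx$ over feasible $x$ with $x_C=u$. Define
$$\operatorname{prox}(a)=\arg\min_u\ \chi(u)+\tfrac12\|u-a\|^2 .$$
This map is nonexpansive, and $x_C^*=\operatorname{prox}(VV^Tx_C^*)$.

We first show how to halve an error bound $\|\bar u-\operatorname{prox}(a)\|\le r$. Let $\vartheta$ be the piecewise linear interpolant of $s^2/2$ at the nodes $0$ and $\pm(6/5)^jr/(5\sqrt n)$, $j\ge0$. Each subgradient of $\vartheta$ at $s$ differs from $s$ by at most $|s|/5+r/(5\sqrt n)$. Minimize
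$$\chi(\bar u+s)+(\bar u-a)^Ts+\sum_i\vartheta(s_i)\quad\text{over}\quad\|s\|_\infty\le r.$$
This is a solvable linear instance with one two-sided variable for each of the $O(n\log n)$ pieces.

Its solution $u^+=\bar u+s$ minimizes the proximal objective over the cube, up to a linear perturbation of norm at most $(\|s\|+r)/5$. The cube contains $\operatorname{prox}(a)$, so strong convexity gives
$$\|u^+-\operatorname{prox}(a)\|\le\frac{\|s\|+r}{5}\le\frac{\|u^+-\operatorname{prox}(a)\|+2r}{5}.$$
The new error is therefore at most $r/2$. This proves the lemma if $V=0$.

In general, put $\Phi(y)=y-V^T\operatorname{prox}(Vy)$ and $y^*=V^Tx^*_C$. With $\ell=\|y-y^*\|$, we have
$$\Phi(y)^T(y-y^*)\ge\ell^2/\kappa,\qquad\|\Phi(y)\|\le2\ell.$$
Let $\epsilon_1=\epsilon/(3\kappa)$ and $\epsilon_2=\epsilon_1/(8\kappa)$. Apply Lemma 2 to the ball of radius $2\rho$ about $V^T\hat x_C$, with $r=\epsilon_1/(24\kappa)$.

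At a point $y$ of this ball, $\hat x_C$ is within $4\rho$ of $\operatorname{prox}(Vy)$. Repeated halving gives $\tilde u$ within $\epsilon_2$ of $\operatorname{prox}(Vy)$. Put $\tilde\Phi=y-V^T\tilde u$.

If $\|\tilde\Phi\|\le\epsilon_1$, then $\|\tilde u-x_C^*\|\le\epsilon_2+\kappa(\epsilon_1+\epsilon_2)\le\epsilon$, and we stop. Otherwise $\ell\ge\epsilon_1/4$, which gives $\tilde\Phi^T(y-y^*)\ge\ell^2/(2\kappa)$ and $\|\tilde\Phi\|\le3\ell$. The ball of radius $r\le\ell/(6\kappa)$ about $y^*$ then survives the reply $-\tilde\Phi$. By Lemma 2, we must stop. □

### 4.2 Levels and the working set

Each curved one-sided variable $i$ carries a *level* $q\in\{0,\dots,m\}$ and a *direction* $u_i$. We maintain three properties:

1. $u_i-e_i$ is supported on free variables, where $e_i$ is the coordinate vector;
2. $(Au_i)_r=0$ for all $r>q$;
3. $\|u_i\|_1\le2^{m-q}$.

A variable starts with $q=m$ and $u_i=e_i$, either initially or when it becomes one-sided. For $q\ge1$, its *pivot* is $(Au_i)_q$.

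Suppose that a variable $j$ of level $q\ge1$ becomes free. Let $i$ have level $q$ and a pivot no larger in absolute value. We may then *reduce* $i$: replace $u_i$ by
$$u_i-\frac{(Au_i)_q}{(Au_j)_q}\,u_j,$$
with $0/0$ read as $0$, and lower its level by one. This preserves all three properties.

The directions are not stored. We record the at most $mn$ reductions instead. Replaying them evaluates a linear functional on all directions in $O(mn)$ operations.

Level $0$ matters because there the reduced gradient can be computed without multipliers. Let $\lambda$ be an optimal multiplier and $\nu=\nabla f(x^*)-A^T\lambda$. The entries of $\nu$ vanish on free variables, and $Au_i=0$ at level $0$. Hence

$$\nu_i=\nabla f(x^*)^Tu_i\qquad\text{for $i$ of level }0. \tag{9}$$

Moreover, every curved one-sided variable satisfies

$$x_i^*-\nu_i=a_i^T\lambda+V_iV^Tx_C^*-c_i,\qquad x_i^*\ge0,\quad\nu_i\ge0,\quad x_i^*\nu_i=0. \tag{10}$$

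The right-hand side of the first equation is a linear functional, the same for all $i$, of $(a_i,V_i,c_i)\in\mathbb R^{m+p+1}$.

Given $t\ge1$, the *working set* consists of:

- the $t$ curved two-sided variables with the largest $w_i$;
- for each $q\ge1$, the $t$ variables of level $q$ with the smallest absolute pivots;
- the $t$ layers that Lemma 3 produces from the vectors $(a_i,V_i,c_i)$ of level $0$.

If one of the first two kinds of group has fewer than $t$ members, we take all of them.

### 4.3 A surrogate instance

Let $R$ be the set of curved pending variables outside the working set. Split it into its one-sided part $R_1$ and its two-sided part $R_2$, and put
$$\sigma(x)=\sum_{i\in R_1}x_i,\qquad\omega^2=\sum_{i\in R_2}w_i^2.$$
Factor the corresponding rows of $V$ as $V_R=PV'$, where $P$ has at most $p$ orthonormal columns.

The *surrogate* makes the variables of $R$ flat. It adds free curved variables $y=P^Tx_R$ and $s=\sigma(x)$, together with these equations. With $K=C\setminus R$, its objective is
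$$\hat f=c^Tx+\tfrac12\big(\|x_K\|^2+\|y\|^2+s^2\big)-\tfrac12\|V_K^Tx_K+V'^Ty\|^2.$$
If $R$ is empty, the surrogate is the instance itself.

The surrogate has the form (5) with the same $p$ and $\kappa$, because $V_K^TV_K+V'^TV'=V^TV$. It has at most $p+1$ additional rows. We identify its feasible points with those of the instance.

We have $2(f-\hat f)=\|x_R\|^2-\|P^Tx_R\|^2-\sigma(x)^2$. On the feasible set it follows that

$$-\tfrac12\sigma(x)^2\le f(x)-\hat f(x)\le\tfrac12\omega^2. \tag{18}$$

In particular, the surrogate is solvable.

Apply Lemma 3 to the vectors $w_iv_i$ of the surrogate's flat two-sided variables. Let $T$ be the set of those outside the $t$ layers, and apply Lemma 5 to the surrogate and $T$. If $\tau=1$, define
$$\delta^2=\eta+\omega^2+\sigma(x^*)^2,\qquad\hat\delta^2=\eta+\omega^2+\sigma(\hat x)^2,$$
where $x^*$ solves the original instance. Only $\hat\delta$ is computable. The next lemma shows that it can stand in for $\delta$.

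**Lemma 7** *If $\tau=1$, every solution $x^*$ satisfies*
$$G_\xi(x^*)\le\delta^2,\qquad\|\hat x_C-x_C^*\|\le4\kappa\sqrt n\,\hat\delta,\qquad\hat\delta\le3\sqrt{\kappa n}\,\delta.$$
*If $\hat\delta=0$, then $\hat x$ is a solution.*

*Proof* By (8) for $\hat f$ and by (18), every feasible $x$ satisfies

$$G_\xi(x)+f(\hat x)-f(x)\le\eta+\tfrac12\omega^2+\tfrac12\sigma(x)^2. \tag{19}$$

Put $\ell=\|\hat x_C-x^*_C\|$. Taking $x=x^*$ and using (6) gives $G_\xi(x^*)+\ell^2/(2\kappa)\le\delta^2$. This proves the first inequality. It also gives $\hat\delta\le\delta+\sqrt n\,\ell\le3\sqrt{\kappa n}\,\delta$.

Now take $x=\hat x+\theta(x^*-\hat x)$ with $\theta=1/(4\kappa n)$. Convexity and (6) give $f(\hat x)-f(x)\ge\theta\ell^2/(2\kappa)$, while $\sigma(x)\le\sigma(\hat x)+\theta\sqrt n\,\ell$. Hence
$$\theta\ell^2/(2\kappa)\le\hat\delta^2+\theta^2n\ell^2,$$
which is $\ell^2\le16\kappa^2n\hat\delta^2$.

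If $\hat\delta=0$, then $\ell=0$ and $\delta=0$. So (19) gives $f(\hat x)\le f(x^*)$. □

### 4.4 The algorithm

Put $M=2^{d+3}n\Gamma$. In each phase, the four rules are evaluated on the data at the start of the phase.

---

**Algorithm 1** (input: a solvable instance and an integer $t\ge1$)

Initialize the levels and repeat the following *phase*.

1. Form the working set and the surrogate. Compute $\tau,\xi,\eta$ and $\hat x$ as in Section 4.3. Solve the instances that arise recursively, using compression and Lemma 4.
2. If $\tau=0$, set $\Theta=\eta$, apply rule (a) only, and go to step 6.
3. If $\hat\delta=0$, return $\hat x$.
4. Set $\epsilon=\hat\delta/(3M\sqrt{\kappa n})$. Use Lemma 6 with $\rho=4\kappa\sqrt n\,\hat\delta$ to find $\tilde x_C$ within $\epsilon$ of $x_C^*$. This is void if $C=\emptyset$. Set
$$\Theta=\Big(\sqrt{\eta+\omega^2+\sigma(\tilde x)^2}+\sqrt n\,\epsilon\Big)^2.$$
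5. Apply the following rules.
   - **(a)** If $i$ is flat and two-sided in the surrogate and $2w_i|\xi^Tv_i|>\Theta$, delete its bound $-w_i\operatorname{sign}(\xi^Tv_i)$.
   - **(b)** Delete each bound of a curved variable $i$ whose distance from $\tilde x_i$ exceeds $\epsilon$.
   - **(c)** If $i$ has level $0$ and $\nabla f(\tilde x)^Tu_i>2^d\epsilon$, fix $x_i=0$.
   - **(d)** For each level $q\ge1$ in which (b) frees a variable, take the freed variable with the largest absolute pivot. Use it to reduce every remaining variable of level $q$ whose absolute pivot is no larger.
6. Restore the standard form of the variables that lost a bound.

---

Rules (b) and (c), and $\sigma(\tilde x)$, use only the curved part of $\tilde x$.

Define a *potential* by counting $m+2$ for each two-sided variable and $q+1$ for each variable of level $q$. With $N$ pending variables, it is at most $(d+1)N$.

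**Lemma 8** *A phase either returns a solution, or preserves the solution set and lowers the potential by at least $t$. The instances it certifies through Lemma 5 have at most $4dt$ pending variables.*

*Proof* The working set has at most $(1+m+d)t\le2dt$ members. The flat layers add at most $dt$, and $T$ is replaced by at most $d$ variables. This proves the last claim. Step 3 is correct by Lemma 7.

If step 4 is reached, Lemma 7 gives $0<\epsilon\le\delta/M$. Since $|\sigma(\tilde x)-\sigma(x^*)|\le\sqrt n\,\epsilon$, we also have $\delta^2\le\Theta\le4\delta^2$.

*The rules are valid.* For either value of $\tau$, every solution has $G_\xi(x^*)\le\Theta$. At the bound named in (a), a single term of $G_\xi$ equals $2w_i|\xi^Tv_i|>\Theta$. So no solution attains that bound. No solution attains a bound deleted by (b), by the choice of $\tilde x_C$.

The Hessian of $f$ has norm at most $1$, so (9) gives

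$$|\nabla f(\tilde x)^Tu_i-\nu_i|\le2^d\epsilon\qquad\text{for $i$ of level }0. \tag{20}$$

Rule (c) therefore applies only if $\nu_i>0$, and then $x_i^*=0$. Rule (d) does not change the instance. No rule raises the potential.

*The rules make progress.* Either $\tau=0$, or one of the three terms of $\delta^2$ is at least $\delta^2/3$.

*Case 1: $\tau=0$ or $\eta\ge\delta^2/3$.* Here $\eta>0$ and $\Theta\le12\eta$. By Lemma 3, each of the $t$ flat layers contains a variable with
$$w_i|\xi^Tv_i|\ge h_T(\xi)/(n\Gamma)=8\eta.$$
Rule (a) deletes a bound of each of these variables.

*Case 2: $\omega^2\ge\delta^2/3$.* The set $R_2$ is nonempty. So the working set contains $t$ two-sided variables with $w_i\ge\omega/\sqrt n>\epsilon$. Each $\tilde x_i$ is at distance at least $w_i$ from one of its bounds, and rule (b) deletes that bound.

*Case 3: $\sigma(x^*)^2\ge\delta^2/3$.* Some $j\in R_1$ has $x_j^*\ge\delta/(2n)>2\epsilon$, so rule (b) frees $j$.

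Suppose that $j$ has level $q\ge1$. Since $j$ is outside the working set, $t$ other variables of level $q$ have absolute pivots no larger than that of $j$. Each of them is freed by (b) or reduced by (d).

Suppose instead that $j$ has level $0$. Then $\nu_j=0$. By (10) and Lemma 3, each of the $t$ layers of level $0$ contains a variable with
$$|x_i^*-\nu_i|\ge x_j^*/\Gamma\ge\delta/(2n\Gamma)\ge2^{d+2}\epsilon.$$
By complementarity, $x_i^*$ or $\nu_i$ is at least $2^{d+2}\epsilon$. In the first event, (b) frees $i$. In the second, (20) shows that (c) fixes it.

In every case, $t$ distinct variables each lower the potential by at least one. □

## 5 Computational Complexity

**Theorem 1** *For each $\alpha>0$ there is a constant $c$ with the following property. Suppose that (2) has a solution, that $D\succeq0$ is diagonal, and that $UU^T\preceq(1-1/\kappa)D$ for a given $\kappa\ge1$. Then an exact solution and its multipliers can be computed in an expected number of operations at most*

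$$c\,n^{1+\alpha}\,k^c\,S(ck)\,\log^2(2\kappa). \tag{21}$$

*In particular, for a constant $c'$ depending only on $\alpha$, the expected cost is*

$$O\Big(\big(n^{1+\alpha}+e^{c'\sqrt{k\log k}}\big)\log^2(2\kappa)\Big). \tag{22}$$

*If $U=0$, one may take $\kappa=1$.*

*Proof* Fix a recursion depth $J\ge1$. Each recursive call adds at most $p+1$ rows and leaves $p$ and $\kappa$ unchanged. So a single $d=O(Jk)$ serves for all instances. Put
$$H=n^{1/J},\qquad N_j=\max\{4d,\ n/H^j\}.$$
Call an instance *reduced at depth $j$* if it has at most $N_j$ pending variables, $d$ free variables and $N_0+2d$ rays. Let $T_j$ bound the cost of solving a solvable instance of this kind. Let $\Lambda=(d\log n)^{O(1)}$ be large enough to cover every factor hidden by $\tilde O$ below.

At depth $J$ there are $O(d)$ variables other than rays. Introduce slacks for the upper bounds and split the free variables. The objective then depends on $O(d)$ linear forms, and there are $O(d)$ equations. This is a small problem, so $T_J=\tilde O(S)$.

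At depth $j<J$, run Algorithm 1 with $t=\lfloor N_{j+1}/(4d)\rfloor\ge N_{j+1}/(8d)$. By Lemma 8, it returns a solution after $O(d^2H)$ phases. Each phase certifies $\tilde O(1)$ instances with at most $N_{j+1}$ pending variables. By Section 3.1, compression and Lemma 4, each certification needs an expected $\tilde O(1)$ solves of instances reduced at depth $j+1$, together with their feasibility programs.

*Instances without curved variables.* No recursive call creates a curved variable. A feasibility program adds at most $2d$ rays, so after sampling it is itself reduced at depth $j+1$. Therefore
$$T_j\le\Lambda H\,(T_{j+1}+N_j+S).$$
We have $H^J=n$ and $H^jN_j\le4dn$. Unrolling the recurrence, and applying Lemma 4 once at the top, shows that a solvable linear instance with $n$ variables costs at most

$$\Lambda^{O(J)}n^{1+1/J}S. \tag{23}$$

*General instances.* We solve the feasibility programs and the linear instances of Lemma 6 by (23), outside the recursion. At depth $j$, each has $\tilde O(N_j)$ variables and so costs $\Lambda^{O(J)}N_jHS$. In step 4,
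$$\log(\rho/\epsilon)=\log(12\kappa^{3/2}nM)=O(\log\kappa+d\log n).$$
A phase therefore solves $\tilde O(\log^2(2\kappa))$ such instances. The number of recursive calls does not depend on $\kappa$. Hence
$$T_j\le\Lambda H\big(T_{j+1}+\Lambda^{O(J)}N_jHS\log^2(2\kappa)\big).$$
Unrolling gives a total of $\Lambda^{O(J)}n^{1+2/J}S\log^2(2\kappa)$. The multipliers follow from Lemma 1(b). Choosing $J>2/\alpha$ proves (21).

For (22), apply (21) with $\alpha/2$, and put $X=k^cS(ck)$. By Lemma 1(a), $X=e^{O(\sqrt{k\log k})}$. If $X\le n^{\alpha/2}$, then $n^{1+\alpha/2}X\le n^{1+\alpha}$. Otherwise $n^{1+\alpha/2}X\le X^{2+2/\alpha}$. □

Combining Theorem 1 with (4) gives the result for L-BFGS.

**Corollary 1** *Let $B$ be a positive definite L-BFGS matrix with memory $l$, and let $x$ be feasible for (1). The exact solution of (3) can be computed at expected cost (22), with $k=m+4l$ and $\kappa=\max\{1,\gamma/\lambda_{\min}(B)\}$.*

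The factor $2l$ in the value of $\kappa$ from Section 2.1 is absorbed by $k^c$ in (21).

Two classical problems have $U=0$ and hence need no condition number.

- Euclidean projection onto a nonempty set $\{x:Ax=b,\ \underline x\le x\le\overline x\}$ is the case $D=I$, $W=0$.
- Huber regression with $n$ observations $(a_i,b_i)$ and unit threshold is dual to minimizing $\frac12\|x\|^2+b^Tx$ subject to $Ax=0$ and $\|x\|_\infty\le1$. The regression coefficients are the multipliers.

Both are solved exactly in an expected $O(n^{1+\alpha})+e^{O(\sqrt{m\log m})}$ operations. This is $O(n^{1+\alpha})$ whenever $m\log m=o(\log^2n)$.

Some dependence on $S$ is unavoidable, because every small problem with $r$ rows is a case of (2) with $D=0$, $k=O(r)$ and $n\le r^3$. Conversely, by (21), any algorithm for small problems with polynomial arithmetic cost gives the bound $n^{1+\alpha}k^{O(1)}\log^2(2\kappa)$ for (2).

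## 6 Convergence Analysis

Exact steps fit the standard theory for convex constraints [12, Sec. 12.2], which is also used in [6]. We record the consequence for (1).

**Theorem 2** *Suppose that $F$ is twice continuously differentiable, is bounded below on the feasible set, and has a bounded Hessian. Suppose also that $n>2l$ and that all L-BFGS matrices satisfy $c_lI\preceq B\preceq c_uI$ with $c_l>0$. Run [12, Algorithm 12.2.1] from a feasible point, with steps from (3). Then every limit point is first-order critical for (1), and each step has expected cost (22) with $k=m+4l$ and $\kappa=c_u/c_l$.*

*Proof* At an iterate $x$, let $-\chi$ be the minimum of $g^Ts$ over feasible steps with $\|s\|_\infty\le1$. Scale a minimizer by $\theta=\min\{\chi/(nc_u),\Delta,1\}$. The result is feasible for (3) and lowers $Q$ by at least $\theta\chi/2$. The exact step does at least as well. This is the sufficient decrease condition under which [12, Theorem 12.2.2] gives criticality of all limit points.

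Since $n>2l$, the number $\gamma$ is an eigenvalue of $B$. So $\gamma/\lambda_{\min}(B)\le c_u/c_l$, and Corollary 1 applies. □

## 7 Conclusion

Bounds can be added to the equality-constrained L-BFGS subproblem, with an $\ell_\infty$ trust region, while keeping exact steps at a cost almost linear in $n$. The conditioning of $A$ plays no role, and the only superpolynomial work is in quadratic programs whose size depends on $m+l$ alone. The factor $\log^2(2\kappa)$ comes solely from the negative low-rank part of the Hessian, and we do not know whether it can be removed. We have not treated a Euclidean trust region combined with bounds. The hidden constants are large, so a practical version would need further work.
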